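# False Alarms in a Targeted Accuracy Diagnostic: Sharp Bounds for Langevin Dynamics on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational approximation can be checked by starting Markov chains from it and recording how far a posterior summary moves. The diagnostic TADDAA reports this movement as a lower bound on the error of the summary, which is justified if the error decays monotonically. We determine what survives without that assumption when the chains follow the Langevin diffusion and the target is a smooth log-concave density on $\mathbb R^d$. Suppose the optimal mean-field Gaussian approximation gets every coordinate marginal exactly right. For large $d$ and $1\le t\le d$, the worst-case mean error reported at time $t$ is then $\Theta(\sqrt{d/t})$ posterior standard deviations. Conversely, whatever the mixing time, the law of the diffusion at a time of order $d$ reveals whether all marginal means and standard deviations are accurate. For a single coordinate, no time depending only on $d$ suffices. We also treat the published algorithm, with the Barker kernel, its default tuning and sufficiently many chains. On high-dimensional, nearly Gaussian targets, it can pass its reliability check while reporting an arbitrarily large error in a mean that is exactly correct.

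## 1 INTRODUCTION

Variational inference is often used because a few summaries, such as marginal means and variances, may be accurate even when the joint approximation is poor. Most accuracy diagnostics assess the joint distribution (Gorham and Mackey, 2017; Yao et al., 2018; Huggins et al., 2020), so in high dimensions they tend to reject approximations that are adequate for their purpose.

Wang, Kasprzak and Huggins (2023) addressed this problem with TADDAA. It starts many short Markov chains from the approximation and reports the change in each summary as a lower bound on its error. The bound rests on their Condition 1: the error keeps its sign and never grows in magnitude. They expect the condition to hold in general, and name complex geometry and non-reversibility as possible exceptions. To our knowledge, no guarantee without this condition is known, and the possible size of a violation has not been determined.

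Some related failures are known. The same statistic drives contrastive divergence learning, where a short chain can move moments that were initially correct (MacKay, 2001; Carreira-Perpiñán and Hinton, 2005). Matsui Smola (2026) shows that a finite list of monitored expectations cannot certify convergence of a general chain, and Lao (2026) gives an obstruction based on unvisited regions. Dogariu (2026) proves that sampling a well-conditioned log-concave target takes $\Omega(\log d)$ rounds of polynomially many queries. These results do not say how large a spurious report can be, how long it can last, or when the diagnostic becomes valid.

In this paper we answer these questions for the Langevin diffusion on log-concave targets.

1. **Size and duration.** When every coordinate marginal is exact, the largest false report is of order $\sqrt{d/t}\,e^{-\Theta(t/\min(\kappa,d))}$. Here $d$ is large, $t\ge1$, and the condition number bound $\kappa$ is bounded away from one (Theorem 1).
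2. **Targeting.** When only the marginal of interest is exact, a false report of order $\sqrt d$ can occur arbitrarily late (Theorem 2).
3. **The published algorithm.** At any fixed time, false reports of order $\sqrt d$ occur for nearly Gaussian targets whose marginals are exact up to any fixed order (Theorem 3). Arbitrarily large ones occur for the adaptive Barker implementation with many chains (Theorem 4).
4. **A guarantee without Condition 1.** After time of order $d$, the diffusion gives a valid joint test of all marginal means and standard deviations, even if it has not mixed (Theorem 5 and Corollary 6). This order is optimal.

## 2 PRELIMINARIES

**Targets and approximations.** The target is $\pi\propto e^{-V}$, with $V$ smooth. TADDAA preconditions by the covariance of the approximation, so we use coordinates in which the approximation is $\gamma=\mathcal N(0,I_d)$. The target has *condition number at most $\kappa$* if $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$. The case $\kappa=\infty$ requires only that $V$ be convex.

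For convex $V$ with bounded Hessian, the variational objective
$$\mathrm{KL}(\mathcal N(m,S^2)\mid\pi)=\mathbb E_{Z\sim\gamma}V(m+SZ)-\log\det S+\text{const}$$
is convex in $(m,S)$. Hence $\gamma$ is the optimal mean-field Gaussian approximation if and only if
$$\mathbb E_\gamma\nabla V=0,\qquad \mathbb E_\gamma\partial_{ii}V=1\quad\text{for all }i.\tag{1}$$
It is optimal among all Gaussians if also $\mathbb E_\gamma\nabla^2V=I$.

**Langevin diffusion.** TADDAA runs for $T=\lfloor c_Td^{1/3}\rfloor$ iterations, with recommended value $c_T=50$. This choice comes from optimal scaling theory (Roberts and Rosenthal, 1998), in which it corresponds to a fixed time for the diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\gamma.$$
Let $\mu_t$ be the law of $X_t$, and put
$$m(t)=\mathbb EX_{t,1},\qquad \rho(t)=\max_i|\mathrm{Corr}(X_{0,i},X_{t,i})|.$$
With infinitely many chains, the reported lower bound on the error of the first mean is $|m(t)|$. The reliability check passes if $\rho(t)<0.1$. If the first mean is exact, Condition 1 requires $m\equiv0$, and we call a nonzero value a *false alarm*.

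The letters $c,C$ denote positive constants that may change between occurrences.

## 3 LIMITS OF THE DIAGNOSTIC

All proofs for this section are in Appendix B.

### 3.1 Size and Duration of False Alarms

Let $\mathcal E(d,\kappa)$ consist of the targets with condition number at most $\kappa$ for which $\gamma$ is the optimal mean-field Gaussian approximation and every coordinate marginal is exactly $\mathcal N(0,1)$. For these targets, all marginal means, variances and quantiles have zero error.

**Theorem 1.** *Fix $\eta\in(0,1)$. There are $c,C>0$, depending only on $\eta$, such that for all $d\ge801$, $t\ge1$ and $\kappa\in[1+\eta,\infty]$, with $K=\min(\kappa,d)$,*
$$c\sqrt{d/t}\;e^{-Ct/K}\le\sup_{\pi\in\mathcal E(d,\kappa)}|m(t)|\le C\sqrt{d/t}\;e^{-ct/K}.$$
*If $t\ge4$, the lower bound holds for a target with $\rho(t)<0.1$.*

Thus the time needed to exclude false alarms above a small constant is of order $\log d$ at fixed $\kappa$, and of order $d$ over all log-concave targets.

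In the construction, the force on the first coordinate is a sum of cosines of many angles. Each angle contains a fast component that is uniform on the circle at time zero, and a slow component that is nearly uniform at equilibrium. After the fast variables relax, and before the slow ones do, neither component is uniform. The cosines then push in the same direction.

The upper bound uses the accuracy of all the marginals. A targeted diagnostic should remain valid when the other marginals are wrong, and in that case no choice of time works.

**Theorem 2.** *There is a universal $c>0$ with the following property. For every $d\ge801$ and $t\ge4$, some strongly log-concave target has optimal mean-field Gaussian approximation $\gamma$, has first marginal exactly $\mathcal N(0,1)$, and satisfies $\rho(t)<0.1$ and $m(t)\ge c\sqrt d$.*

### 3.2 Higher-Order Marginals and the Barker Kernel

One might hope that an alarm at least signals an error in some covariance or other low-dimensional summary. At a fixed time, this also fails.

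**Theorem 3.** *For every $k\in\mathbb N$, $t>0$ and $\eta\in(0,1)$, there is $c>0$ such that, for all sufficiently large $d$, some target has $m(t)\ge c\sqrt d$ and the following properties:*

- *(a) $\|\nabla^2V-I\|_{\rm op}\le\eta$ everywhere;*
- *(b) any $k$ coordinates are independent standard Gaussians under $\pi$;*
- *(c) $\gamma$ is the optimal approximation among all Gaussians.*

The next result concerns the discrete algorithm, including its accept–reject step and its adaptation across $N$ chains. Appendix A recalls the details.

**Theorem 4.** *Fix $c_T\ge14$, $k\in\mathbb N$, $\eta\in(0,1)$ and $M>0$. For all sufficiently large $d$, there is a target satisfying (a)–(c) for which the following holds. With probability tending to one as $N\to\infty$, TADDAA with the Barker kernel passes its reliability check and reports that the error of the first mean exceeds $M$.*

### 3.3 A Guarantee Without Monotonicity

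For log-concave targets, a second moment that is small compared with the elapsed time certifies convergence. In this subsection $\gamma$ need not be an optimal approximation.

**Theorem 5.** *There are universal $c,C>0$ with the following property. Let $\pi$ be a smooth log-concave target, and put*
$$R_t^2=d+\min\{\mathbb E_\pi|X|^2,\ \mathbb E|X_t|^2\}.$$
*If $t\ge CR_t^2$, then $\chi^2(\mu_t\mid\pi)\le e^{-ct/R_t^2}$.*

The bound in terms of the target's second moment follows from standard inequalities. The new point is that the diffusion's own second moment can replace it. So $t\ge C(d+\mathbb E|X_t|^2)$ is a valid reliability check that involves no unknown feature of the target.

Define the largest marginal discrepancy between $\gamma$ and a law $\nu$ by
$$\mathrm{err}(\nu)=\max_i\{|\mathbb E_\nu X_i|+|\mathrm{sd}_\nu(X_i)-1|\}.$$
Then $\mathrm{err}(\pi)$ is the true error and $\mathrm{err}(\mu_t)$ is the reported one.

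**Corollary 6.** *There is a universal $C$ such that, for every smooth log-concave target, every $\delta\in(0,1/2]$ and every $t\ge Cd\log(1/\delta)$,*
$$\big|\min\{1,\mathrm{err}(\mu_t)\}-\min\{1,\mathrm{err}(\pi)\}\big|\le\delta.$$

Mixing times in this class are unbounded even for fixed $d$. The corollary therefore confirms, for the joint question, that diagnosing an approximation can take much less time than mixing. By Theorem 1 with $\kappa=\infty$, the order $d\log(1/\delta)$ is optimal for large $d$ and small $\delta$.

## 4 EXAMPLES

The two synthetic models of Wang et al. (2023) already show both kinds of failure for the diffusion.

### 4.1 Correlated Gaussian Model

Let all pairwise correlations equal $0.7$. After standardizing by the mean-field optimum, the true marginal variances tend to $10/3$ as $d\to\infty$. The precision matrix has eigenvalue $O(1/d)$ along the all-ones vector and $1+O(1/d)$ on its orthogonal complement.

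The variance of $X_t$ along that vector lies in $[1,1+2t]$, so each marginal variance is $1+O((1+t)/d)$. The error is therefore missed when $t=o(d)$. Nevertheless, the reliability check passes for large $d$ and $t\ge4$, by Lemma 7 below.

### 4.2 Neal's Funnel

Let $x\sim\mathcal N(0,1)$ and $y\mid x\sim\mathcal N(0,e^xI_n)$, with $n\ge1$. Take the variational factor for $x$ to be $\mathcal N(\bar x,s^2)$. The optimal factor for $y$ is then $\mathcal N(0,e^{\bar x-s^2/2}I_n)$, and the remaining objective is $(\bar x^2+s^2)/2+ns^2/4-\log s$. Thus $s^2=(1+n/2)^{-1}$ and $\bar x=0$, so the mean of $x$ is exact.

In standardized coordinates $(\xi,\zeta)$, with $w=e^{-s\xi-s^2/2}$,
$$V=\tfrac12(s^2\xi^2+ns\xi+w|\zeta|^2).$$
The generator $L$ satisfies $Lw^k\le C_k(1+w^k)$ and $L|\zeta|^{2k}\le C_k|\zeta|^{2k-2}$. All moments of $(\xi,w,\zeta)$ are therefore locally bounded in time, and Dynkin's formula applies twice.

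Put $g=V-(\xi^2+|\zeta|^2)/2$. Gaussian integration by parts gives $m'(0)=0$ and $m''(0)=\frac12\mathbb E_\gamma[\xi|\nabla g|^2]$. Moreover,
$$\mathbb E_\gamma[|\nabla g|^2\mid\xi]=\tfrac{s^2}{4}\{n^2(w-1+s\xi)^2+2nw^2\}+n(w-1)^2.$$
The covariances of $\xi$ with the three squares are, in order,
$$-2s(e^{s^2}-1-s^2),\qquad -2se^{s^2},\qquad -2s(e^{s^2}-1).$$
All are negative. So $m''(0)<0$, and Condition 1 fails for every $n\ge1$.

## 5 CONCLUSION AND LIMITATIONS

For the Langevin diffusion on log-concave targets, the movement of one marginal is not a valid lower bound on its error at any time chosen from $d$ alone. Taken together, the movements of all the marginals give a valid test after time of order $d$.

The sharp bounds concern the law of the diffusion. The usual scaling suggests order $d^{4/3}$ Barker iterations, but we do not prove this. Theorem 4 covers the published scaling $T=\lfloor c_Td^{1/3}\rfloor$ and takes $N\to\infty$ at fixed $d$. Our lower-bound constants are very small, so the theorems do not say how often false alarms occur in applications. Finally, the lower bounds apply to these dynamics and not to all gradient-based algorithms: well-conditioned targets with a known mode can be sampled with $d^{o(1)}$ queries (OpenAI, 2026).

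# Supplementary Materials

## A THE BARKER KERNEL

Let $\varphi_h$ be the $\mathcal N(0,h)$ density. From $x$, the Barker kernel $P_h$ (Livingstone and Zanella, 2022) proposes $y=x+\xi$. The increments $\xi_i$ are independent, with densities
$$\varphi_h(\xi_i)\{1-\tanh(\xi_i\partial_iV(x)/2)\}.\tag{2}$$
In particular, the law of $|\xi_i|$ does not depend on $x$. The proposal is accepted with probability $1\wedge e^{\Lambda}$, where
$$\Lambda=V(x)-V(y)+\tfrac12\xi\cdot\{\nabla V(x)+\nabla V(y)\}+\sum_i\log\frac{\cosh(\xi_i\partial_iV(x)/2)}{\cosh(\xi_i\partial_iV(y)/2)}.\tag{3}$$

TADDAA runs $N$ chains from independent draws of $\gamma$ for $T=\lfloor c_Td^{1/3}\rfloor$ iterations. They share the step sizes
$$h_0=2.4^2d^{-1/3},\qquad \log h_{j+1}=\log h_j+\frac{\bar\alpha_j-0.4}{\sqrt{j+1}},\tag{4}$$
where $\bar\alpha_j$ is the average acceptance probability across chains. The reported bound is the distance from zero to a $t$-interval for the final mean. The reliability check uses the sample correlations between initial and final states.

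## B PROOFS

We use three known results for smooth convex $V$.

**(F1) Evolution variational inequality** (Ambrosio et al., 2008, Chapter 11). The function $\mathrm{KL}(\mu_s\mid\pi)$ is non-increasing, and finite for $s>0$. For $s<s'$ and any $\nu$ with finite second moment,
$$W_2^2(\mu_{s'},\nu)-W_2^2(\mu_s,\nu)\le2(s'-s)\{\mathrm{KL}(\nu\mid\pi)-\mathrm{KL}(\mu_{s'}\mid\pi)\}.$$

**(F2) Poincaré inequality** (Kannan et al., 1995; Bobkov, 1999). There is a universal $C_0$ such that every log-concave $\nu$ satisfies $\mathrm{Var}_\nu f\le C_0\,\mathbb E_\nu|X-\mathbb E_\nu X|^2\,\mathbb E_\nu|\nabla f|^2$.

**(F3) Harnack inequality** (Wang, 1997). The Langevin semigroup $S_s$ satisfies $(S_sf(x))^2\le S_s(f^2)(y)\,e^{|x-y|^2/(2s)}$.

The following lemma handles the reliability check in all our examples.

**Lemma 7.** *If $V$ is convex and $|\nabla^2V(x)e_i-e_i|\le0.06$ for all $x$ and $i$, then $\rho(t)<0.09$ for $t\ge4$.*

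*Proof.* Let $D_{s,t}$ be the Jacobian of the stochastic flow from time $s$ to time $t$. It solves $\partial_tD_{s,t}=-\nabla^2V(X_t)D_{s,t}$, so $\|D_{s,t}\|_{\rm op}\le1$. Its diagonal entry $q_{s,t}=e_i^\top D_{s,t}e_i$ satisfies $|\partial_tq_{s,t}+q_{s,t}|\le0.06$. Hence $|q_{s,t}-e^{-(t-s)}|\le0.06$.

The variable $Z=e^{-t}X_{0,i}+\sqrt2\int_0^te^{-(t-s)}dB_{s,i}$ is standard Gaussian. Gaussian integration by parts gives $\mathrm{Cov}(X_{0,i},X_{t,i})=\mathbb Eq_{0,t}$ and
$$\mathrm{sd}(X_{t,i})\ge\mathrm{Cov}(Z,X_{t,i})=e^{-t}\mathbb Eq_{0,t}+2\int_0^te^{-(t-s)}\mathbb Eq_{s,t}\,ds\ge0.88.$$
Thus $\rho(t)\le(e^{-4}+0.06)/0.88<0.09$. ∎

### B.1 Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** Write $R=R_t$. We use the familiar regularization $\pi_\beta\propto e^{-V-\beta|x|^2/2}$ (as in Dalalyan, 2017), and put $M(\beta)=\mathbb E_{\pi_\beta}|X|^2$. We first prove that
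$$t\ge196C_0R^2\quad\Longrightarrow\quad M(0)\le98R^2.\tag{5}$$
Only the case $R^2=d+\mathbb E|X_t|^2$ needs an argument.

By (F1) with $\nu=\mu_t$, followed by the independent coupling, $W_2(\mu_s,\mu_t)\le W_2(\gamma,\mu_t)\le R$ for $s\le t$. Hence $\|X_s\|_{L^2}\le2R$ on $[0,t]$.

Let $Y$ be a stationary Langevin diffusion for $\pi_\beta$, driven by the same Brownian motion as $X$. Then
$$\tfrac d{ds}(X_s-Y_s)=-\{\nabla V(X_s)-\nabla V(Y_s)\}-\beta(X_s-Y_s)+\beta X_s.$$
Convexity of $V$ gives
$$|X_t-Y_t|\le e^{-\beta t}|X_0-Y_0|+\beta\int_0^te^{-\beta(t-s)}|X_s|\,ds.$$
Take $\beta=1/t$ and write $y=M(1/t)^{1/2}$. Taking $L^2$ norms,
$$y-2R\le e^{-1}(y+2R)+2R(1-e^{-1}).$$
So $y\le4R/(1-e^{-1})<7R$.

To remove the regularization, note that (F2) gives $M'(\beta)=-\frac12\mathrm{Var}_{\pi_\beta}|X|^2\ge-2C_0M(\beta)^2$. Therefore $1/M(0)\ge1/(49R^2)-2C_0/t$, which proves (5).

Next, divide (F3) by its exponential factor, integrate over $y\sim\pi$, and apply Jensen's inequality. For $f\ge0$ this gives
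$$S_sf(x)\le\|f\|_{L^2(\pi)}\,e^{(|x|^2+M(0))/(2s)}.$$
Integrating over $x\sim\gamma$ and using duality, we obtain for $s\ge2$
$$1+\chi^2(\mu_s\mid\pi)\le e^{M(0)/s}(1-1/s)^{-d}\le e^{(M(0)+2d)/s}.$$
At $s=100R^2$ the right side is at most $e$. By (F2) and (5), the divergence then decays exponentially at rate at least $2/(98C_0R^2)$. ∎

**Proof of Corollary 6.** There is nothing to prove if both errors are at least one. Otherwise $R_t^2\le5d$. By Theorem 5, choosing $C$ large makes $\chi=\chi^2(\mu_t\mid\pi)^{1/2}$ smaller than any prescribed constant multiple of $\delta$.

Fix $i$ and let $\sigma=\mathrm{sd}_\pi(X_i)$. The marginal is log-concave, so (F2) gives $\mathrm{Var}_\pi\{(X_i-\mathbb E_\pi X_i)^2\}\le4C_0\sigma^4$. By Cauchy–Schwarz, the means under $\mu_t$ and $\pi$ differ by at most $\chi\sigma$, and the standard deviations by at most $C\chi\sigma$. One of the two standard deviations is at most $2$, so $\sigma\le4$. The claim follows. ∎

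### B.2 Proofs of Theorems 1 and 2

Let $\omega=2\pi\Phi$, where $\Phi$ is the standard Gaussian distribution function. (In angles, $\pi$ is the number.) If $Z\sim\mathcal N(0,1)$, then $\omega(Z)$ is uniform on the circle, and it remains so after adding any independent angle. This is the classical modular-sum device for constructing variables with limited independence. Note that $\|\omega'\|_\infty^2<7$.

Take an even $p\ge400$ with $2p+1\le d$, and put $n=\lfloor(d-1)/(2p)\rfloor$. From $x_2,\dots,x_d$, form $n$ disjoint blocks, each consisting of two groups of $p$ coordinates. In each group, choose an orthonormal basis beginning with
$$p^{-1/2}(1,\dots,1),\qquad p^{-1/2}(1,-1,\dots,1,-1).$$
In these bases, call the coordinates of the two groups of block $j$ $(z_j,w_j,v_{j3},\dots,v_{jp})$ and $(z'_j,w'_j,v'_{j3},\dots,v'_{jp})$.

Let $\delta\in(0,1/400]$, $\theta=1-\delta$, $\lambda\ge1/\theta$ and $a,b\in[0,1/2]$. Let $\Sigma$ be diagonal in the new coordinates. It gives variance $\lambda$ to each $z$ variable, variance $\theta$ to each $w$ and $v$ variable, and variance $1$ to $x_1$ and to unused coordinates. With $\phi(v)=ve^{-v^2}$, define
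$$\Theta_j=\frac{x_1}{\sqrt n}+\omega\Big(\frac{z_j}{\sqrt\lambda}\Big)+\omega\Big(\frac{z'_j}{\sqrt\lambda}\Big)+\omega(w_j)+\omega(w'_j),$$
$$V(x)=\tfrac12x^\top\Sigma^{-1}x-a\sum_{j=1}^n\sin\Theta_j-\sum_{j=1}^n\sum_{l=3}^p\log\{1+b\phi(v_{jl})\phi(v'_{jl})\}.\tag{6}$$

The last term offsets the tendency of mean-field inference to underestimate variances. For independent standard Gaussians $Z,Z'$, put
$$J(b)=\mathbb E\big[(Z^2-1)\log\{1+b\phi(Z)\phi(Z')\}\big].$$
We have $\mathbb E\phi(Z)=0$, $\mathbb E\phi(Z)^2=5^{-3/2}$ and $\mathbb E(Z^2-1)\phi(Z)^2=-2\cdot5^{-5/2}$. Expanding the logarithm gives
$$J(b)=b^2/625+O(b^3).\tag{7}$$

Both theorems follow from the next proposition, which is proved in Section B.3.

**Proposition 8.** *There are universal $C_1,c_1>0$ such that, if $\epsilon:=C_1(a+b)\le1/400$, the target (6) has the following properties.*

- *(i) $(1-\epsilon)\Sigma^{-1}\preceq\nabla^2V\preceq(1+\epsilon)\Sigma^{-1}$, and $\rho(t)<0.1$ for $t\ge4$.*
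- *(ii) Each original coordinate in a group is centered Gaussian with variance $\{\lambda+(p-1)\theta\}/p$. All other coordinates, including $x_1$, are standard Gaussian.*
- *(iii) Condition (1) holds if $1/\lambda+(p-1)/\theta-(p-2)J(b)=p$.*
- *(iv) If $t\ge1$ and $a\le c_1\delta^4e^{-4t/\lambda}$, then $m(t)\ge a^2\sqrt n$.*

We may decrease $c_1$ so that $c_1\le1/2$ and $C_1c_1\le1/800$. In both applications we take $a=c_1\delta^4e^{-4t/\lambda}$.

**Lower bound in Theorem 1.** Let $\delta$ be a small constant depending only on $\eta$. Set
$$\ell=\min(t,K),\qquad p=2\max(200,\lfloor\ell/5\rfloor),\qquad\lambda=1+(p-1)\delta.$$
Then $\ell/5\le p\le400\ell$, $2p+1\le d$ and $\lambda\ge1/\theta$. The variance in (ii) equals one.

By Jensen's inequality and $\lambda\ge1$,
$$0\le\frac{1/\lambda+(p-1)/\theta-p}{p-2}\le\frac{(p-1)\delta}{(p-2)\theta}\le2\delta.$$
So (7) and the intermediate value theorem give a solution $b\le C\sqrt\delta$ of the equation in (iii). For small $\delta$ we have $\epsilon\le1/400$, and the condition number is at most
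$$\frac{\lambda(1+\epsilon)}{\theta(1-\epsilon)}\le\kappa\Big(\frac1{1+\eta}+400\delta\Big)(1+C\sqrt\delta)\le\kappa.$$
Thus $\pi\in\mathcal E(d,\kappa)$.

Finally, $n\ge cd/t$ and $t/\lambda\le5t/(\delta\ell)\le(5/\delta)(1+t/K)$. Part (iv) gives the lower bound, and part (i) gives the reliability check.

**Upper bound in Theorem 1.** Let $\pi\in\mathcal E(d,\kappa)$. By (1), $\nabla^2V\succeq I/\kappa$, where $1/\infty=0$. The independent coupling gives $W_2^2(\gamma,\pi)\le2d$. Synchronous coupling then gives $W_2^2(\mu_{t/2},\pi)\le2de^{-t/\kappa}$, and (F1) yields $\mathrm{KL}(\mu_t\mid\pi)\le2de^{-t/\kappa}/t$.

Since $x_1$ is standard Gaussian under $\pi$, the variational formula for relative entropy gives
$$|m(t)|\le\sqrt{2\,\mathrm{KL}(\mu_t\mid\pi)}\le2\sqrt{d/t}\;e^{-t/(2\kappa)}.$$
This suffices if $\kappa\le d$ or $t\le Cd$. In the remaining case, Theorem 5 with $R_t^2\le2d$ gives $|m(t)|\le e^{-ct/d}$. This has the required form after decreasing $c$. ∎

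**Proof of Theorem 2.** Take $p=400$, $b=0$, $\lambda=t$ and $\theta=(p-1)/(p-1/\lambda)$. Then $\delta\in[1/600,1/400]$ and the equation in (iii) holds. The amplitude $a$ is bounded below by a universal constant, and $n\ge cd$. Proposition 8 gives every claim. ∎

### B.3 Proof of Proposition 8

**(i)** Work in the coordinates $\Sigma^{-1/2}x$. For a unit vector $u$ with block components $u^{(j)}$,
$$\sum_j(u\cdot\nabla\Theta_j)^2\le2u_1^2+C\sum_j|u^{(j)}|^2\le C,\qquad\sum_j|u^\top\nabla^2\Theta_j\,u|\le C.$$
The logarithmic terms involve disjoint pairs of variables, and each has Hessian of norm at most $Cb$. This proves the Hessian bounds.

Each original basis vector $e_i$ has a projection of length at most $p^{-1/2}$ on the $z$ directions. Hence
$$|\nabla^2Ve_i-e_i|\le(\epsilon+\delta)/\theta+p^{-1/2}<0.06,$$
and Lemma 7 applies.

**(ii)** Integrate out the primed group in each block. Each factor $1+b\phi(v)\phi(v')$ integrates to one because $\phi$ is odd. The factor $e^{a\sin\Theta_j}$ integrates to a constant because $\omega(z'_j/\sqrt\lambda)$ is uniform under $\mathcal N(0,\Sigma)$. So the remaining variables have the same law under $\pi$ as under $\mathcal N(0,\Sigma)$. The same argument applies with the two groups exchanged. The stated variances are the diagonal entries of $\Sigma$ in the original basis.

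**(iii)** Consider any first derivative of $\sin\Theta_j$, any second derivative within one group, or the second derivative in $x_1$. It is a combination of $\sin\Theta_j$ and $\cos\Theta_j$ whose coefficients do not involve at least one of $w_j,w'_j$. Under $\gamma$ that variable makes the angle uniform, so the derivative has mean zero.

Each logarithmic term is invariant under $(v,v')\mapsto(-v,-v')$, so its gradient has mean zero. Its second derivative in either variable has mean $J(b)$, by Gaussian integration by parts.

Thus $\mathbb E_\gamma\nabla V=0$, and $\mathbb E_\gamma\partial_{ii}V=1$ outside the groups. Within a group, $\mathbb E_\gamma\nabla^2V$ is diagonal in the new basis, with entries
$$1/\lambda,\quad1/\theta,\quad1/\theta-J(b),\ \dots,\ 1/\theta-J(b).$$
The first two basis vectors have all squared entries equal to $1/p$. So every diagonal entry in the original basis equals $\{1/\lambda+(p-1)/\theta-(p-2)J(b)\}/p$.

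**(iv)** Let $\bar X$ be the diffusion with $a=b=0$, using the same initial point and Brownian motion. The perturbation changes the drifts of $x_1$, of each $z$ variable and of each $w$ variable by at most $a\sqrt n$, $a\|\omega'\|_\infty/\sqrt\lambda$ and $a\|\omega'\|_\infty$, respectively. Their linear relaxation rates are $1$, $1/\lambda$ and $1/\theta$. Variation of constants therefore gives, at all times,
$$|\Theta_j(X_s)-\Theta_j(\bar X_s)|\le a+4a\|\omega'\|_\infty^2\le29a.\tag{8}$$

Put $H(v)=\mathbb Ee^{i\omega(\sqrt vZ)}$. Since $\sin\omega$ is odd and $\cos\omega$ is even, $H(v)=\mathbb E\cos\omega(\sqrt v|Z|)$. The function $\cos\omega$ has positive derivative on $(0,\infty)$. So $H$ is strictly increasing, with $H(1)=0$ and $H'(1)>0$. Hence $|H(v)|\ge c(1-v)$ on $[0,1]$.

The new coordinates of $\bar X_s$ are independent centered Gaussians. The variances of $x_1$, $z_j/\sqrt\lambda$ and $w_j$ are
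$$1,\qquad\alpha_s=1-(1-1/\lambda)e^{-2s/\lambda},\qquad\beta_s=1-\delta(1-e^{-2s/\theta}).$$
Consequently
$$\mathbb E\cos\Theta_j(\bar X_s)=e^{-1/(2n)}H(\alpha_s)^2H(\beta_s)^2\ge0.$$
For $s\in[t-\frac12,t]$, we have $1-\alpha_s\ge\delta e^{-2t/\lambda}$ and $1-\beta_s\ge\delta/2$. Together with (8), this gives a universal $c_2>0$ such that
$$m(t)=\frac a{\sqrt n}\sum_j\int_0^te^{-(t-s)}\,\mathbb E\cos\Theta_j(X_s)\,ds\ge a\sqrt n\,\big(c_2\delta^4e^{-4t/\lambda}-29a\big).$$
Take $c_1=c_2/30$. ∎

### B.4 Proof of Theorem 3

Fix an even $r\ge\max(4,k+1)$. From $x_2,\dots,x_d$, form $n=\lfloor(d-1)/r\rfloor$ disjoint blocks $(y_{j1},\dots,y_{jr})$. Define
$$\Theta_j=\frac{x_1}{\sqrt n}+\frac\pi4+\sum_{l=1}^r\omega(y_{jl}),\qquad G=a\sum_{j=1}^n\cos\Theta_j,\qquad V=\tfrac12|x|^2-G.\tag{9}$$
Constants in this proof may depend on $r$.

As in Section B.3, $\|\nabla^2G\|_{\rm op}\le Ca$, which gives (a) for small $a$. Any set of $k$ coordinates omits one from every block. Integrating out those omitted coordinates turns $e^G$ into a constant, which gives (b). Any first or second derivative of $\cos\Theta_j$ leaves some $y_{jl}$ undifferentiated, so it has mean zero under $\gamma$. This gives (c).

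Let $Q_s$ be the standard Ornstein–Uhlenbeck semigroup, and let $\bar X$ be its stationary process, coupled synchronously with $X$ from $\bar X_0=X_0$. Put $f=\sin\Theta_1$ and $F_u=\nabla G\cdot\nabla Q_uf$. We use the norm
$$\|x\|_*=\max(|x_1|/\sqrt n,|x_2|,\dots,|x_d|).$$
Variation of constants gives $\|X_s-\bar X_s\|_*\le Ca$. The function $Q_uf$ depends only on $x_1/\sqrt n$ and the first block, and its first two derivatives in those variables are bounded uniformly in $u$ and $n$. Hence $F_u$ is $Ca$-Lipschitz for $\|\cdot\|_*$.

Since $\mathbb E_\gamma f=0$, Duhamel's formula and integration by parts give
$$\mathbb Ef(X_s)=\int_0^s\mathbb EF_{s-u}(X_u)\,du=\mathbb E_\gamma[G(f-Q_sf)]+O(a^2s).$$
Uniformity of the angles gives $\mathbb E_\gamma[Gf]=0$. It also removes all terms with $j\ne1$ from $\mathbb E_\gamma[GQ_sf]$. By reversibility, $\mathbb E\sin\{\Theta_1(\bar X_s)-\Theta_1(\bar X_0)\}=0$. Therefore
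$$\mathbb E_\gamma[GQ_sf]=\tfrac a2\,\mathbb E\sin\{\Theta_1(\bar X_s)+\Theta_1(\bar X_0)\}=\tfrac a2\,e^{-(1+e^{-s})/n}\,\Gamma(s)^r,$$
where $\Gamma(s)=\mathbb Ee^{i\omega(Y_0)+i\omega(Y_s)}$ for a stationary scalar Ornstein–Uhlenbeck process $Y$.

The function $\Gamma$ is real, by the symmetry $Y\mapsto-Y$. Mehler's formula gives $\Gamma(s)=\sum_{l\ge1}g_l^2e^{-ls}$, where the $g_l$ are the orthonormal Hermite coefficients of $e^{i\omega}$. We have $g_1=i\,\mathbb E[Z\sin\omega(Z)]\ne0$, since $y\sin\omega(y)<0$ for $y\ne0$. So $\Gamma$ is analytic and not identically zero on $(0,\infty)$.

Finally, by exchangeability of the blocks,
$$m(t)=-a\sqrt n\int_0^te^{-(t-s)}\mathbb Ef(X_s)\,ds\ge\sqrt n\Big\{\frac{a^2}{2e^2}\int_0^te^{-(t-s)}\Gamma(s)^r\,ds-Ca^3t\Big\}.$$
The last integral is positive because $r$ is even. Choose $a$ small, depending only on $k$, $t$ and $\eta$. ∎

### B.5 Proof of Theorem 4

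The acceptance calculation below is the Gaussian case of Vogrinc et al. (2023). The passage to the diffusion uses a standard semigroup method (Ethier and Kurtz, 1986). We include both arguments because our chains are adaptive and start out of equilibrium.

Put $A(\ell)=2\Phi(-\sqrt{15\ell^3}/8)$, and let $\ell_*\approx1.446$ solve $A(\ell_*)=0.4$. Then $\tau:=0.2\,\ell_*c_T>4$.

We may assume $\eta\le0.06$. By Theorem 3 and Lemma 7, there is a target $\nu$ of the form (9), in some fixed dimension $d_0$, with $m(\tau)>M+1$ and $\rho(\tau)<0.09$. Include at least one unused Gaussian coordinate in $\nu$, and let $L$ be its Langevin generator. Set
$$\pi=\nu\otimes\mathcal N(0,I_{d-d_0}).$$
This target satisfies (a)–(c), and $d\gamma/d\pi$ is bounded by a constant independent of $d$.

**Step 1: many chains.** Fix $d$. Each trajectory is a function of the step sizes and an independent seed, consisting of its initial point and its Gaussian and uniform variables. At any fixed step-size vector, the trajectory and its acceptance probabilities are almost surely continuous in the step sizes, because the uniform variables avoid the decision thresholds. They are also locally dominated by a variable with all moments.

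Let $F$ be an acceptance probability or a polynomial in the trajectory. By dominated convergence, the expected oscillation of $F$ over a shrinking neighborhood of the step-size vector tends to zero. The law of large numbers and induction on the iteration now show two things as $N\to\infty$:

- The step sizes converge in probability to the deterministic solution of (4) in which $\bar\alpha_j$ is the expected acceptance probability.
- The sample moments converge to the moments of the chain with those step sizes.

This is a path version of the limit in Wang et al. (2023, Theorem 1). It remains to study the limiting chain. Its kernels preserve $\pi$, so its density with respect to $\pi$ is bounded uniformly in $d$ and in the iteration.

**Step 2: one iteration.** Let $h=\ell d^{-1/3}$ and $x\sim\pi$. All estimates are uniform for $\ell$ in a compact subset of $(0,\infty)$.

The first $d_0$ coordinates contribute $O(h)$ to (3) in every $L^q$. Each remaining coordinate contributes an independent copy of
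$$U=\log\cosh(\xi x/2)-\log\cosh(\xi(x+\xi)/2)=-x\xi^3/4+O_{L^q}(h^2).$$
Thus $\mathbb EU^2=(15/16+o(1))h^3$ and $\|U\|_{L^q}=O(h^{3/2})$. As for any log Metropolis–Hastings ratio with positive proposal density at stationarity, $\mathbb Ee^U=1$. Since $|U|\le\xi^2/2$, Taylor expansion gives $\mathbb EU=-\frac12\mathbb EU^2+o(h^3)$. By (2), $\mathbb E[\xi^3\mid x]=O(h^2|x|)$, so $\|\mathbb E[U\mid x]\|_{L^2}=O(h^2)$.

Sum over these coordinates and condition on the state. In probability, the conditional mean tends to $-15\ell^3/32$, the conditional variance tends to $15\ell^3/16$, and the sum of conditional third absolute moments tends to zero. By the Berry–Esseen inequality, the conditional acceptance probability tends to $A(\ell)$ in probability, and hence in $L^2(\pi)$.

Now let $f\in C_c^\infty(\mathbb R^{d_0})$. Taylor expansion and (2) give
$$\mathbb E[f(x+\xi)-f(x)\mid x]=\tfrac h2Lf(x)+O_{L^2}(h^{3/2}).$$
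Deleting the first $d_0$ coordinates from the acceptance ratio changes $P_hf-f$ by $O_{L^2}(h^{3/2})$. After this deletion, the acceptance decision is conditionally independent of the increment of $f$. Therefore
$$\big\|d^{1/3}(P_hf-f)-\tfrac12\ell A(\ell)Lf\big\|_{L^2(\pi)}\to0.\tag{10}$$

**Step 3: adaptation.** Put $\ell_j=d^{1/3}h_j$ and $y_j=\log(\ell_j/\ell_*)$, so that $|y_0|<2$. By Step 2 and the density bound, $\bar\alpha_j=A(\ell_j)+o(1)$ uniformly while $|y_j|\le2$.

Fix $\varepsilon\in(0,1)$. Every update of $y_j$ has size at most $(j+1)^{-1/2}$. Since $A$ is strictly decreasing, for large $d$ an update with $\varepsilon\le|y_j|\le2$ points toward zero and has size at least $c_\varepsilon(j+1)^{-1/2}$. Hence $|y_j|\le2$ for all $j$, and $|y_j|\le2\varepsilon$ after a number of iterations independent of $d$. In particular,
$$\frac1T\sum_{j<T}|\ell_j-\ell_*|\to0.\tag{11}$$

**Step 4: the final state.** The space $C_c^\infty$ is a core for $L$ in $L^2(\nu)$ (Bakry et al., 2014, Section 3.2). For $f\in C_c^\infty$, the curve $s\mapsto e^{sL}f$ is $C^1$ in the graph norm. Approximate its derivative by a piecewise linear curve with nodes in the core, and integrate. For any $\varepsilon>0$, this gives a $C^1$ curve $g_s$ in a finite-dimensional subspace of $C_c^\infty$, with $g_0=f$ and
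$$\|g_s-e^{sL}f\|_{L^2}+\|\dot g_s-Lg_s\|_{L^2}\le\varepsilon\qquad(0\le s\le\tau).$$

Put $s_j=\tau(1-j/T)$. By (10),
$$\|P_{h_j}g_{s_{j+1}}-g_{s_j}\|_{L^2(\pi)}\le\frac\tau T\{\varepsilon+C_g|\ell_j-\ell_*|+o(1)\}.$$
The kernels are contractions on $L^2(\pi)$. Telescoping, applying (11), and letting $\varepsilon\to0$ yields
$$\|P_{h_0}\cdots P_{h_{T-1}}f-e^{\tau L}f\|_{L^2(\pi)}\to0.$$
By density, this holds for every $f\in L^2(\nu)$.

Since $d\gamma/d\pi$ is uniformly bounded, the final means, final variances and initial–final covariances of the first $d_0$ coordinates converge to those of the diffusion at time $\tau$. By exchangeability, the unused Gaussian coordinate in $\nu$ accounts for all the remaining coordinates.

For large $d$, the first mean therefore exceeds $M$ and all correlations are below $0.1$ in absolute value. As $N\to\infty$, Step 1 shows that the confidence interval shrinks to this mean and that the sample correlations converge to these values. ∎
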